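# Beyond the Spectral Gap in Decentralized Federated Learning with Model-Dependent Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

In screened decentralized federated learning, clients inspect their peers' models before choosing whom to average with. The mixing matrices therefore change every round and depend on the gradient noise they are meant to remove. For the DMTT protocol, Vaishnav et al. prove a nonconvex convergence bound whose network coefficient is $(\tau^2+\sigma^2)/p^2$, where $\tau^2$ is the heterogeneity, $\sigma^2$ the noise variance and $p$ the consensus rate. For the same recursion and stepsizes, and noise with a bounded fourth moment, we replace this coefficient by one of order
$$
\sum_{k=1}^{N-1}\left(\frac{\tau_k^2}{\mu_k^2}+\frac{\sigma_k^2+\sigma^2/N}{\mu_k}\right).
$$
Here $\mu_k$ is the $k$-th spectral gap, and $\tau_k^2,\sigma_k^2$ describe the spectra of the heterogeneity and the noise. The matrices may be asymmetric and may depend arbitrarily on past and current samples. The result improves on the best general coefficient $\tau^2/p^2+\sigma^2/p$ by a factor of up to $N$, the number of clients. The terms $\sigma_k^2/\mu_k$ are the price of model-dependent screening. We show that all terms are necessary when signed weights are allowed. We also show that on a path with nonnegative weights, linking similar models can make the error $N$ times larger than under any predetermined ordering.

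## I. Introduction

Decentralized federated learning (DFL) trains models through exchanges between neighboring devices, with no server. Since a neighbor may be faulty or hold unsuitable data, some protocols test each incoming model before using it. DMTT [1] is one such protocol. In every round a client scores the models it receives and keeps a small set of collaborators.

The main theorem of [1] concerns a component of $N$ honest clients under perfect screening. For $\eta\le p/(8L)$ it states that
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2\le\frac{4\Delta}{\eta T}+\frac{2L\eta\sigma^2}{N}+\frac{64L^2\eta^2(\tau^2+\sigma^2)}{p^2},\tag{1}
$$
where $\Delta=f(\bar\theta^0)-\inf f$. The last term governs how long the network must run before it enjoys linear speedup. The analysis of Koloskova et al. [2] lowers its noise part to $\sigma^2/p$. Both bounds treat every mode of disagreement as if it were the slowest.

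Recent analyses use the whole spectrum of the mixing matrix [3], [4]. Screening obstructs this approach. When the graph is chosen after the noise is seen, the noise can be placed in the slowest modes on purpose, and we show that a simple similarity rule does this. However, a graph has only a limited number of slow modes. Noise that is spread over many parameter directions cannot all fit into them. We turn this observation into a convergence theorem. Table I shows the gain in two cases.

**Table I.** Order of the coefficient of $L^2\eta^2$, for flat spectra ($\sigma_k^2\lesssim\sigma^2/N$, $\tau_k^2\lesssim\tau^2/N$) and $\kappa=O(1)$ in (6).

| Graph spectrum | Vaishnav et al. [1] | Koloskova et al. [2] | Theorem 1 |
|---|---|---|---|
| Path-like, $\mu_k\asymp k^2/N^2$ | $N^4(\tau^2+\sigma^2)$ | $N^4\tau^2+N^2\sigma^2$ | $N^3\tau^2+N\sigma^2$ |
| Grid-like, $\mu_k\asymp k/N$ | $N^2(\tau^2+\sigma^2)$ | $N^2\tau^2+N\sigma^2$ | $N\tau^2+\sigma^2\log N$ |

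**Contributions.**

1. **A full-spectrum rate under adaptive screening.** Theorem 1 covers time-varying, asymmetric and model-dependent weights. Under the assumptions of [1] alone it improves every term of (1). With a fourth moment it gives the spectral noise bound above.
2. **A bound for sparse collaborator graphs.** Corollary 1 applies to any screening rule that keeps the graph connected and uses lazy Metropolis weights.
3. **Lower bounds.** Theorem 2 matches the new coefficient for every spectral profile when signed weights are allowed. Theorem 3 separates adaptive from predetermined screening, using nonnegative weights and at most two collaborators per client.

## II. Related Work

**Decentralized SGD over changing graphs.** Koloskova et al. [2] obtain the coefficient $\tau^2/p^2+\sigma^2/p$ for changing topologies. Their dependence on $\sigma^2/p$ survives adaptive weights, as we record in Lemma 3, so it is the benchmark for our setting. Lobel et al. [5] study convex subgradient methods with state-dependent communication. Faster worst-case rates are available by changing the algorithm, for instance with momentum [6] or with gradient tracking and repeated gossip [7]. We keep the recursion of [1].

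**Rates beyond the spectral gap.** Vogels et al. [3] show that the gap alone misjudges how well a topology averages noise. The closest work to ours is by Takezawa, Koloskova and Stich [4], who analyze decentralized SGD in terms of all eigenvalues of the mixing matrix. The idea behind our term $\frac{\sigma^2}{N}\sum_k\mu_k^{-1}$ is due to this line of work. Le Bars et al. [8] refine the heterogeneity term through the interaction of data and topology. To our knowledge, these analyses take the weights to be independent of the training samples. Theorem 3 shows that the eigenvalue average alone is not a valid bound otherwise.

**Tools.** We use standard majorization inequalities [9]. Measuring a random matrix by its row and column variances follows noncommutative Khintchine and Rosenthal inequalities [10]. Building a concave weight from truncations is a device from real interpolation [11]. Eigenvalue bounds of the kind used in Corollary 1 are known for general graphs [12]. The piecewise quadratic loss in Theorem 3 comes from lower bounds for Local SGD [13].

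## III. Problem Formulation

### A. System and Communication Model

As in Theorem 1 of [1], we consider an isolated component of $N\ge2$ honest clients and one local step per round. Client $i$ has loss $F_i:\mathbb R^d\to\mathbb R$. The component objective is $f=\frac1N\sum_iF_i$, and $\Delta<\infty$.

Stack the models $\theta_i^t$ and the stochastic gradients as the rows of $\Theta^t,G^t\in\mathbb R^{N\times d}$. All clients start from the same point, and
$$
\Theta^{t+1}=W^t(\Theta^t-\eta G^t).\tag{2}
$$
Let $\bar\theta^t$ be the average model. Put $n=N-1$, $J=\mathbf 1\mathbf 1^\top/N$, $P=I-J$ and $U^t=P\Theta^t$. Matrix norms are Frobenius norms. We write $\lambda_k(X)$ for the square of the $k$-th largest singular value of $X$, padded with zeros.

### B. Screening Model

Let $\mathcal F_t$ be the history before the samples of round $t$ are drawn. We require only that $W^t$ be $\mathcal F_{t+1}$-measurable. It may therefore depend on the whole past and on the intermediate models $\Theta^t-\eta G^t$, as it does in DMTT. We call this *adaptive* screening. A deterministic sequence $(W^t)$ is called *predetermined*.

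## IV. Convergence Analysis and Lower Bounds

Proofs are in the appendix.

### A. Standing assumptions and spectral profiles

The five assumptions are those of [1]. We state explicitly the independence across clients, which is used in the proof there. Conditions on random quantities hold almost surely.

**Assumption 1.** Each $F_i$ is $L$-smooth.

**Assumption 2.** Row $i$ of $G^t$ is $\nabla F_i(\theta_i^t)+\xi_i^t$. Given $\mathcal F_t$, the $\xi_i^t$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_i^t\|^2\le\sigma^2$.

**Assumption 3.** Each $W^t$ is doubly stochastic.

**Assumption 4.** $\lambda_1(W^t-J)\le1-p$ for some $p\in(0,1]$.

**Assumption 5.** $\|H(x)\|^2\le N\tau^2$ for all $x$, where $H(x)$ has rows $\nabla F_i(x)-\nabla f(x)$.

We refine $p,\tau,\sigma$ by three nonincreasing nonnegative sequences $(\rho_k),(\tau_k),(\sigma_k)$ of length $n$, called *profiles*. Let $c_1^t\ge c_2^t\ge\cdots$ be the eigenvalues of $\sum_i\operatorname{Cov}(\xi_i^t\mid\mathcal F_t)$. The profiles satisfy $\rho_1^2=1-p$ and, for all $t$, $x$ and $j\le n$,
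$$
\lambda_j(W^t-J)\le\rho_j^2,\tag{3}
$$
$$
\sum_{k\le j}\lambda_k(H(x))\le N\sum_{k\le j}\tau_k^2,\tag{4}
$$
$$
\sum_{k\le j}c_k^t\le N\sum_{k\le j}\sigma_k^2.\tag{5}
$$
The $k$-th gap is $\mu_k=1-\rho_k^2$, so $\mu_1=p$.

These conditions add no restriction. The *trivial profiles* $\rho_k\equiv\sqrt{1-p}$, $(\tau,0,\dots,0)$ and $(\sigma,0,\dots,0)$ are always valid. Only spectra are constrained, so all singular vectors may change from round to round.

Finally, let $\kappa\in[1,\infty]$ satisfy
$$
\mathbb E\big[\|\xi_i^t\|^4\mid\mathcal F_t\big]\le\kappa\sigma^4.\tag{6}
$$
Gaussian noise has $\kappa\le3$. The value $\kappa=\infty$ is allowed.

### B. Main theorem under adaptive screening

Define $\Gamma=\mathcal H+\mathcal N$, where
$$
\mathcal H=\sum_{k=1}^n\frac{\rho_k^2\,\tau_k^2}{(1-\rho_k)^2},\qquad
\mathcal N=\min\left\{\frac{(1-p)\sigma^2}{p},\ \ 29\sum_{k=1}^n\frac{\sigma_k^2+\sigma^2/N}{\mu_k}+\frac{\kappa\sigma^2}{4}\right\}.
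$$
Since $1-\rho_k\ge\mu_k/2$, we have $\mathcal H\le4\sum_k\tau_k^2/\mu_k^2$.

**Theorem 1 (Convergence under adaptive screening).** *Suppose Assumptions 1–5 hold and $0<\eta\le p/(8L)$. For every adaptive screening rule, every choice of valid profiles and every $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{N}+4L^2\eta^2\,\Gamma.\tag{7}
$$
*The per-client error $\mathcal E_T=\frac1{NT}\sum_{t<T}\sum_i\mathbb E\|\nabla f(\theta_i^t)\|^2$ satisfies*
$$
\mathcal E_T\le\frac{4\Delta}{\eta T}+\frac{2L\eta\sigma^2}{N}+16L^2\eta^2\,\Gamma.\tag{8}
$$
*If the weights are predetermined, $\mathcal N$ may be replaced by $\frac{\sigma^2}{N}\sum_k\rho_k^2/\mu_k$.*

**Remark 1 (Comparison).** The trivial profiles give $4\Gamma\le16\tau^2/p^2+4\sigma^2/p$. Hence (7) improves all three terms of (1), with no additional assumption, and contains the rate of [2]. The main new content is the second expression in $\mathcal N$. If $\sigma_1^2=O(\sigma^2/N)$ and $\kappa=O(1)$, it is $O\big(\frac{\sigma^2}N\sum_k\mu_k^{-1}\big)$. Arbitrary adaptive screening then obeys the same eigenvalue-average bound as a fixed graph, up to a constant factor and an additive $O(\sigma^2)$.

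**Remark 2 (Tuned rate).** Take
$$
\eta=\min\Big\{\frac p{8L},\ \sqrt{\frac{N\Delta}{L\sigma^2T}},\ \Big(\frac{\Delta}{L^2\Gamma T}\Big)^{1/3}\Big\}.
$$
Then (7) and (8) are both
$$
O\left(\sqrt{\frac{L\Delta\sigma^2}{NT}}+\Big(\frac{L\Delta\sqrt\Gamma}{T}\Big)^{2/3}+\frac{L\Delta}{pT}\right).
$$
The first term dominates once $T\gtrsim L\Delta\big(N^3\Gamma^2/\sigma^6+N/(p^2\sigma^2)\big)$.

### C. Sparse collaborator graphs

The graph profile can be bounded without knowing which collaborators will be selected.

**Corollary 1 (Connected screened graphs).** *Suppose each $W^t$ is symmetric and has diagonal entries at least $1/2$. Suppose also that its entries of size at least $w>0$ span a connected graph. Then $\rho_k=1-wk^2/(2N^2)$ is a valid profile, and*
$$
\Gamma=O\left(\frac{\tau_1^2N^4}{w^2}+\frac{\sigma_1^2N^2+\sigma^2N}{w}+\kappa\sigma^2\right).
$$

Lazy Metropolis weights with at most $B$ collaborators per client have $w=1/(2B)$. Suppose $B$ and $\kappa$ are constant, $\tau=0$, and the noise has effective rank $\sigma^2/\sigma_1^2=e\le N$. The time to linear speedup is then $O(N^7/e^2)$ in units of $L\Delta/\sigma^2$. At $e\asymp N$ this is $O(N^5)$, compared with $O(N^7)$ from [2] and $O(N^{11})$ from (1).

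### D. The price of adaptive screening

The proof of Theorem 1 uses $W^t\mathbf 1=\mathbf 1$ and $\mathbf 1^\top W^t=\mathbf 1^\top$, but not the signs of the entries. Such signed matrices are also admitted in [7]. In this class the coefficient is sharp. Put
$$
\Gamma_*=\mathcal H+\sum_{k=1}^n\frac{\rho_k^2(\sigma_k^2+\sigma^2/N)}{\mu_k}.
$$

**Theorem 2 (Sharpness for every profile).** *Fix profiles with $\sigma_1>0$, $\sum_k\sigma_k^2\le\sigma^2$ and $\sum_k\tau_k^2\le\tau^2$, and let $0<\eta\le p/(8L)$. There are quadratic losses, noise with $\kappa\le3$, and symmetric adaptive weights with unit row sums, possibly signed, that satisfy Assumptions 1, 2, 4, 5 and (3)–(5), such that*
$$
\liminf_{T\to\infty}\mathcal E_T\ge\tfrac18L^2\eta^2\,\Gamma_*.
$$

Because $1/\mu_k=1+\rho_k^2/\mu_k$, these profiles satisfy $\Gamma\le29\Gamma_*+(58+\kappa/4)\sigma^2$. The network term in (8) is therefore optimal in this class, up to a constant factor and an additive $O(\sigma^2)$ in $\Gamma$.

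The cost of adaptivity also appears with ordinary weights and at the average model. In dimension one, consider the following *similarity screen*. Sort the clients by their intermediate models, join consecutive clients, and give each edge weight $1/4$. Here $p\asymp N^{-2}$.

**Theorem 3 (Cost of similarity screening).** *There are identical $L$-smooth losses on $\mathbb R$ and noise with values $\pm\sigma$ such that, for every $0<\eta\le p/(8L)$, the similarity screen gives*
$$
\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,|f'(\bar\theta^t)|^2\ge\Big(\frac{L\eta\sigma N}{180}\Big)^2.
$$
*With the same path weights and any predetermined sequence of orderings, the limit superior is at most $L\eta\sigma^2/N+8L^2\eta^2\sigma^2N$.*

At $\eta=p/(8L)$ the two errors are $\Omega(\sigma^2/N^2)$ and $O(\sigma^2/N^3)$. All the matrices involved have the same eigenvalues. Applying the theorem with $\sigma_1$ in place of $\sigma$ shows that the term $\sigma_1^2N^2$ in Corollary 1 cannot be removed.

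## V. Conclusions and Future Work

We bounded the error of screened decentralized SGD by pairing the spectrum of the graph with those of the noise and the heterogeneity. Model-dependent screening can cost a factor of $N$ when the noise has low rank. When the noise has effective rank of order $N$, the eigenvalue-average bound holds for every screening rule.

Like Theorem 1 of [1], our result assumes perfect screening, double stochasticity and one local step. The spectral noise bound also needs a finite fourth moment. Sharpness for general profiles is proved for signed weights and the per-client error. Nonnegativity may allow further gains for some profiles, and we leave this open. We have not measured the noise spectra of practical DFL workloads.

## Appendix

### A. Structural properties of $W^t$

For nonincreasing nonnegative sequences, write $x\prec y$ if every partial sum of $x$ is at most the corresponding partial sum of $y$. We use the following standard facts [9, Chs. II–IV].

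- **(M1)** Let $x\prec y$. If $w$ is nonincreasing and nonnegative, then $(w_kx_k)\prec(w_ky_k)$. If $h\ge0$ is convex and nondecreasing, then $(h(x_k))\prec(h(y_k))$.
- **(M2)** Singular values satisfy $s(XY)\prec(s_k(X)s_k(Y))$ and $s(X+Y)\prec s(X)+s(Y)$.
- **(M3)** If $A$ and $A'$ have operator norm at most one, then $\lambda_k(AXA')\le\lambda_k(X)$.
- **(M4)** For positive semidefinite $Q,Q'$, the trace of $QQ'$ is at most the inner product of their sorted eigenvalues.

Call $Y$ *centered* if $\mathbf 1^\top Y=0$. A centered matrix has rank at most $n$ and satisfies $W^tY=(W^t-J)Y$. By (3), (M1) and (M2),
$$
\lambda(W^tY)\prec\big(\rho_k^2\lambda_k(Y)\big)_k.\tag{9}
$$
This holds for every realization, however $W^t$ depends on $Y$.

For a sequence $D=(D^t)$ of centered matrices, define its *response* $X=\mathcal TD$ by
$$
X^0=0,\qquad X^{t+1}=W^t(X^t+D^t).
$$
For each realization of the weights, $\mathcal T$ is linear. We use the norm
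$$
[X]=\Big(\frac1{NT}\sum_{t<T}\mathbb E\|X^t\|^2\Big)^{1/2}.
$$
All second moments below are finite, because the gradients grow at most linearly.

### B. Consensus lemma for arbitrary inputs

**Lemma 1.** *For every realization, $X=\mathcal TD$ satisfies*
$$
\sum_{t<T}\|X^t\|^2\le\sum_{t<T}\sum_{k=1}^n\frac{\rho_k^2}{(1-\rho_k)^2}\lambda_k(D^t).
$$

*Proof.* Put $\Omega(X)=\sum_k\lambda_k(X)/(1-\rho_k)$. Let $x_k$ and $h_k$ be the singular values of $X^t$ and $D^t$. The sequences $1/(1-\rho_k)$ and $\rho_k^2/(1-\rho_k)$ are nonincreasing. Hence (9), (M1) and (M2) give
$$
\Omega(X^{t+1})\le\sum_k\frac{\rho_k^2\lambda_k(X^t+D^t)}{1-\rho_k}\le\sum_k\frac{\rho_k^2(x_k+h_k)^2}{1-\rho_k}.
$$
Young's inequality gives $\rho^2(x+h)^2\le\rho x^2+\rho^2h^2/(1-\rho)$. Therefore
$$
\Omega(X^{t+1})\le\Omega(X^t)-\|X^t\|^2+\sum_k\frac{\rho_k^2h_k^2}{(1-\rho_k)^2}.
$$
Sum over $t$, using $\Omega(X^0)=0$ and $\Omega\ge0$. ∎

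### C. Consensus lemmas for the noise

We construct a potential that is decreased by every admissible matrix and increased only slightly by fresh noise. Its building blocks are, for $r>0$,
$$
m_r(\lambda)=\min\{\lambda/r,1\},\qquad\varphi_r(\lambda)=\int_0^\lambda m_r,\qquad\psi_r(X)=\sum_k\varphi_r(\lambda_k(X)).
$$

**Lemma 2 (Effect of one round of noise).** *Let $X\in\mathbb R^{N\times d}$ be fixed, and write $\lambda_k=\lambda_k(X)$. Let $\Xi$ have independent mean-zero rows $\xi_i$ with $\mathbb E\|\xi_i\|^2\le\sigma^2$ and $\mathbb E\|\xi_i\|^4\le\kappa\sigma^4$. Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C=\sum_i\operatorname{Cov}(\xi_i)$. Then*
$$
\mathbb E\psi_r(X+P\Xi)\le\psi_r(X)+4\sum_k(\sigma^2+c_k)\,m_r(\lambda_k)+2\sum_kc_k\,m_r(c_k)+\frac{N\kappa\sigma^4}{r}.
$$

*Proof.*

**Step 1: A polynomial upper bound.** The function $\chi(\lambda)=\lambda-\varphi_r(\lambda)$ is nondecreasing and is constant on $[r,\infty)$. It satisfies $\chi(\lambda)\ge\lambda-\lambda^2/(2r)$, with equality on $[0,r]$. Also $\psi_r(M)=\|M\|^2-\sum_k\chi(\lambda_k(M))$. If $M'=AM\Pi$ with $A,\Pi$ of operator norm at most one, (M3) gives
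$$
\psi_r(M)\le\|M\|^2-\|M'\|^2+\frac{\|M'M'^\top\|^2}{2r}.\tag{10}
$$

Choose $A=a(XX^\top)$, where $a(\lambda)=\min\{1,\sqrt{r/\lambda}\}$ and $a(0)=1$. Then $\lambda_k(AX)=\min\{\lambda_k,r\}=r\,m_r(\lambda_k)$, and
$$
\psi_r(X)=\|X\|^2-\|AX\|^2+\frac{\|AXX^\top A\|^2}{2r}.\tag{11}
$$
Let $j$ be the number of $c_k$ that exceed $r$. Let $\Pi$ project onto the orthogonal complement of the corresponding $j$ eigenvectors of $C$.

Put $D=P\Xi$, $V=AX\Pi$ and $Z=AD\Pi$. Apply (10) to $M=X+D$ and subtract (11). Since $D$ has mean zero and $\|VV^\top\|\le\|AXX^\top A\|$,
$$
\mathbb E\psi_r(X+D)-\psi_r(X)\le I_1+I_2+\frac{I_3}{2r},
$$
where
$$
I_1=\|AX\|^2-\|V\|^2,\quad I_2=\mathbb E\big(\|D\|^2-\|Z\|^2\big),\quad I_3=\mathbb E\|(V+Z)(V+Z)^\top\|^2-\|VV^\top\|^2.
$$

**Step 2: The quadratic terms.** Independence of the rows gives
$$
\mathbb EDD^\top\preceq\sigma^2I,\quad\mathbb EZZ^\top\preceq\sigma^2I,\quad\mathbb ED^\top D\preceq C,\quad\mathbb EZ^\top Z\preceq\Pi C\Pi.
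$$
The squared operator norm of $AX$ is at most $r$, so $I_1=\|AX(I-\Pi)\|^2\le rj$. Next, $\operatorname{tr}(I-A^2)=\sum_{\lambda_k>r}(1-r/\lambda_k)\le\sum_km_r(\lambda_k)$. Hence
$$
I_2=\mathbb E\operatorname{tr}\big((I-A^2)DD^\top\big)+\mathbb E\|AD(I-\Pi)\|^2\le\sigma^2\sum_km_r(\lambda_k)+\sum_{k\le j}c_k.
$$

**Step 3: The quartic term.** Let $Q=VZ^\top+ZV^\top+ZZ^\top$. Then
$$
I_3=2\operatorname{tr}\big(VV^\top\,\mathbb EZZ^\top\big)+\mathbb E\|Q\|^2,\qquad\|Q\|^2\le8\|VZ^\top\|^2+2\|ZZ^\top\|^2.
$$
By (M3), $\lambda_k(V)\le r\,m_r(\lambda_k)$. Together with (M4), this gives
$$
\operatorname{tr}\big(VV^\top\mathbb EZZ^\top\big)\le r\sigma^2\sum_km_r(\lambda_k),\qquad\mathbb E\|VZ^\top\|^2\le r\sum_kc_k\,m_r(\lambda_k).
$$
By (M3) and independence,
$$
\mathbb E\|ZZ^\top\|^2\le\sum_{i,i'}\mathbb E\langle\Pi\xi_i,\Pi\xi_{i'}\rangle^2\le N\kappa\sigma^4+\|\Pi C\Pi\|^2=N\kappa\sigma^4+\sum_{k>j}c_k^2.
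$$

**Step 4: Combine.** The increment is at most
$$
\sum_k(2\sigma^2+4c_k)\,m_r(\lambda_k)+\Big(rj+\sum_{k\le j}c_k+\sum_{k>j}\frac{c_k^2}r\Big)+\frac{N\kappa\sigma^4}r.
$$
Since $c_k>r$ exactly when $k\le j$, the bracket is at most $2\sum_kc_k\,m_r(c_k)$. ∎

**Lemma 3 (Response to the noise).** *Let $\Xi^t$ have rows $\xi_i^t$, and let $X=\mathcal T(P\Xi)$. Then $[X]^2\le\mathcal N$. For predetermined weights, $[X]^2\le\frac{\sigma^2}N\sum_k\rho_k^2/\mu_k$.*

*Proof.* Assume $\sigma>0$, since otherwise $X=0$. The matrix $X^t$ is $\mathcal F_t$-measurable. Put $Y^t=X^t+P\Xi^t$, so that
$$
\mathbb E\|X^t\|^2\le\mathbb E\|Y^t\|^2\le\mathbb E\|X^t\|^2+N\sigma^2.\tag{12}
$$
Combining this with $\|X^{t+1}\|^2\le(1-p)\|Y^t\|^2$ proves the first bound in $\mathcal N$. For the second bound, let $\kappa<\infty$.

**Step 1: The potential.** Put $v_k=\sigma^2+N\sigma_k^2$ and $S=\sum_{k\le n}v_k/\mu_k$. Define
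$$
\gamma(\lambda)=\min\left\{\frac\lambda{8\sigma^2},\ \frac1{\mu_1},\ \min_{k\le n}\Big(\frac1{\mu_k}+\frac\lambda{8v_k}\Big)\right\}.
$$
This function is concave, nondecreasing, piecewise linear and eventually constant, and $\gamma(0)=0$. It is therefore a finite sum $\gamma=\sum_rb_rm_r$ over its breakpoints, with
$$
b_r\ge0,\qquad\sum_r\frac{b_r}r=\gamma'(0)=\frac1{8\sigma^2}.
$$
Set $\varphi(\lambda)=\int_0^\lambda\gamma$ and $\Psi(X)=\sum_k\varphi(\lambda_k(X))=\sum_rb_r\psi_r(X)$. Note that $0\le\Psi(X)\le\|X\|^2/p$, so $\Psi$ is integrable along the process.

We need two properties of $\gamma$. For each $k\le n$,
$$
v_k\gamma(\lambda)\le\frac{v_k}{\mu_k}+\frac\lambda8,\qquad\mu_k\varphi(\lambda)\ge\lambda-\frac{8v_k}{\mu_k}.\tag{13}
$$
The first is immediate. For the second, it suffices to show that $\gamma(\lambda)\ge1/\mu_k$ whenever $\lambda\ge8v_k/\mu_k$. The first two entries of the minimum qualify because $v_k\ge\sigma^2$ and $\mu_1\le\mu_k$. An entry with index $l\le k$ qualifies because $\mu_l\le\mu_k$. An entry with $l>k$ qualifies because $v_l\le v_k$.

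**Step 2: Mixing decreases the potential.** The function $\varphi$ is convex and nondecreasing, with $\varphi(0)=0$. By (9), (M1) and (13), for every realization,
$$
\Psi(X^{t+1})\le\sum_{k\le n}\varphi\big(\rho_k^2\lambda_k(Y^t)\big)\le\sum_{k\le n}(1-\mu_k)\varphi\big(\lambda_k(Y^t)\big)\le\Psi(Y^t)-\|Y^t\|^2+8S.\tag{14}
$$

**Step 3: Noise increases it by a bounded amount.** Condition on $\mathcal F_t$, and write $\lambda_k=\lambda_k(X^t)$ and $c_k=c_k^t$. Summing Lemma 2 with weights $b_r$ gives
$$
\mathbb E[\Psi(Y^t)\mid\mathcal F_t]\le\Psi(X^t)+4\sum_{k\le n}(\sigma^2+c_k)\gamma(\lambda_k)+2\sum_kc_k\gamma(c_k)+\frac{N\kappa\sigma^2}8.
$$
The sequences $\gamma(\lambda_k)$ and $\gamma(c_k)$ are nonincreasing. By (5), (M1) and (13),
$$
\sum_{k\le n}(\sigma^2+c_k)\gamma(\lambda_k)\le\sum_{k\le n}v_k\gamma(\lambda_k)\le S+\frac{\|X^t\|^2}8,
$$
$$
\sum_{k\le n}c_k\gamma(c_k)\le\sum_{k\le n}v_k\gamma(c_k)\le S+\frac18\sum_{k\le n}c_k.
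$$
We have $\sum_kc_k\le N\sigma^2$. For $k\ge N$ this implies $c_k\le\sigma^2$, and so $\gamma(c_k)\le1/8$. Thus $\sum_kc_k\gamma(c_k)\le S+N\sigma^2/8$. Since $S\ge n\sigma^2\ge N\sigma^2/2$, we conclude that
$$
\mathbb E[\Psi(Y^t)\mid\mathcal F_t]\le\Psi(X^t)+\tfrac12\|X^t\|^2+\tfrac{13}2S+\tfrac18N\kappa\sigma^2.\tag{15}
$$

**Step 4: Combine.** From (12), (14) and (15),
$$
\mathbb E\Psi(X^{t+1})\le\mathbb E\Psi(X^t)-\tfrac12\mathbb E\|X^t\|^2+\tfrac{29}2S+\tfrac18N\kappa\sigma^2.
$$
Summing over $t$ gives $[X]^2\le29S/N+\kappa\sigma^2/4$, which is the second bound in $\mathcal N$.

**Step 5: Predetermined weights.** Write $X^t=\sum_{m=1}^t\Phi_m\Xi^{t-m}$, where $\Phi_m=W^{t-1}\cdots W^{t-m}P$. Repeated use of (9) and (M1) gives $\|\Phi_m\|^2\le\sum_k\rho_k^{2m}$. The $\Phi_m$ are deterministic, so the summands are orthogonal in $L^2$. Hence
$$
\mathbb E\|X^t\|^2\le\sigma^2\sum_m\|\Phi_m\|^2\le\sigma^2\sum_k\frac{\rho_k^2}{\mu_k}.\qquad∎
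$$

### D. Descent lemma on the average iterate

The following is Lemma 3 of [1]. We include the short argument to show that adaptivity does not affect it.

**Lemma 4.** *If $\eta\le1/L$, then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar\theta^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}N+L^2[U]^2.
$$

*Proof.* Let $q^t=\frac1N\sum_i\nabla F_i(\theta_i^t)$. Whatever $W^t$ is chosen, $\bar\theta^{t+1}=\bar\theta^t-\eta q^t-\frac\eta N\sum_i\xi_i^t$. Smoothness and Assumption 2 give
$$
\mathbb E[f(\bar\theta^{t+1})\mid\mathcal F_t]\le f(\bar\theta^t)-\eta\langle\nabla f(\bar\theta^t),q^t\rangle+\frac{L\eta^2}2\Big(\|q^t\|^2+\frac{\sigma^2}N\Big).
$$
Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $\|\nabla f(\bar\theta^t)-q^t\|^2\le L^2\|U^t\|^2/N$. The coefficient of $\|q^t\|^2$ is then nonpositive. Drop that term and sum over $t$. ∎

### E. Proof of Theorem 1

**Step 1: Decomposition.** Let $H^t=H(\bar\theta^t)$, and let $R^t$ have rows $\nabla F_i(\theta_i^t)-\nabla F_i(\bar\theta^t)$. Then $\|R^t\|\le L\|U^t\|$ and $PG^t=H^t+P\Xi^t+PR^t$. Since $PW^t=W^tP$ and $U^0=0$,
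$$
U=-\eta\big(\mathcal TH+\mathcal T(P\Xi)+\mathcal T(PR)\big).
$$

**Step 2: Consensus error.** Lemma 1, (4) and (M1) give $[\mathcal TH]^2\le\mathcal H$. Lemma 3 gives $[\mathcal T(P\Xi)]^2\le\mathcal N$. Lemma 1 and $\rho_k/(1-\rho_k)\le2/p$ give $[\mathcal T(PR)]\le(2L/p)[U]$. Because $\eta\le p/(8L)$,
$$
[U]\le\eta\big(\sqrt{\mathcal H}+\sqrt{\mathcal N}\big)+\tfrac14[U].
$$
Hence $[U]^2\le\frac{32}9\eta^2\Gamma\le4\eta^2\Gamma$.

**Step 3: Conclusion.** Lemma 4 now gives (7). Inequality (8) follows from
$$
\frac1N\sum_i\|\nabla f(\theta_i^t)\|^2\le2\|\nabla f(\bar\theta^t)\|^2+\frac{2L^2}N\|U^t\|^2.
$$
For predetermined weights, use the last claim of Lemma 3 in Step 2. ∎

### F. Proof of Corollary 1

The matrix $W^t$ is diagonally dominant, hence positive semidefinite. Choose a spanning tree whose edges have weight at least $w$. Choose a closed walk of length $M=2N-2$ that traverses each tree edge twice.

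Reading $x\in\mathbb R^N$ along this walk gives a vector $\tilde x$ on the $M$-cycle. The map $x\mapsto\tilde x$ is linear, and
$$
\|\tilde x\|\ge\|x\|,\qquad x^\top(I-W^t)x\ge\frac w2\sum_{l\bmod M}(\tilde x_{l+1}-\tilde x_l)^2.
$$
For $k\le n$, the $(k+1)$-th smallest Laplacian eigenvalue of the cycle is $4\sin^2(\pi\lceil k/2\rceil/M)\ge k^2/N^2$. By the Courant–Fischer theorem, the $(k+1)$-th smallest eigenvalue of $I-W^t$ is at least $wk^2/(2N^2)$. This proves that the profile is valid.

The bound on $\Gamma$ follows from $\mu_k\ge1-\rho_k$, $\tau_k\le\tau_1$, $\sigma_k\le\sigma_1$, and the convergence of $\sum k^{-2}$ and $\sum k^{-4}$. ∎

### G. Proof of Theorem 2

Take $F_i(x)=\frac L2\|x\|^2+\langle h_i,x\rangle$ with $\sum_ih_i=0$, and let $H$ have rows $h_i$. With $q=1-\eta L$,
$$
U^{t+1}=W^t\big(qU^t-\eta H-\eta P\Xi^t\big),\qquad\frac1N\sum_i\|\nabla f(\theta_i^t)\|^2\ge\frac{L^2}N\|U^t\|^2.
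$$
Since $\eta L\le\mu_k/8\le(1-\rho_k)/4$,
$$
1-q\rho_k\le\tfrac54(1-\rho_k),\qquad1-q^2\rho_k^2\le\tfrac54\mu_k.
$$
We use three instances. In each, $W^t=J+\sum_k\rho_ku_ku_k^\top$ for an orthonormal basis $u_1,\dots,u_n$ of $\mathbf 1^\perp$.

**Instance 1: Heterogeneity.** Fix the basis, and use no noise. Take $d=n$, and let the $k$-th column of $H$ be $\sqrt N\tau_ku_k$. Then
$$
\frac{\|U^t\|^2}N\to\eta^2\sum_k\frac{\rho_k^2\tau_k^2}{(1-q\rho_k)^2}\ge\frac{16}{25}\eta^2\mathcal H.
$$

**Instance 2: Isotropic noise.** Fix the basis and set $H=0$. Use Gaussian noise with covariance $(\sigma^2/d)I$. Condition (5) holds once $d\ge n\sigma^2/\sigma_1^2$. Then
$$
\frac{\mathbb E\|U^t\|^2}N\to\frac{\eta^2\sigma^2}N\sum_k\frac{\rho_k^2}{1-q^2\rho_k^2}\ge\frac45\cdot\frac{\eta^2\sigma^2}N\sum_k\frac{\rho_k^2}{\mu_k}.
$$

**Instance 3: Adaptive alignment.** Set $H=0$ and $d=n$. Use Gaussian noise with covariance $\operatorname{diag}(\sigma_k^2)$. In each round, choose the basis by Gram–Schmidt so that the $k$-th column $y_k$ of $P(\Theta^t-\eta G^t)$ lies in $\operatorname{span}(u_1,\dots,u_k)$. Then $\|W^ty_k\|\ge\rho_k\|y_k\|$.

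The expected squared norm $e_k^t$ of the $k$-th column of $U^t$ therefore satisfies
$$
e_k^{t+1}\ge\rho_k^2\big(q^2e_k^t+\eta^2n\sigma_k^2\big).
$$
Using $n/N\ge1/2$, we obtain
$$
\liminf_t\frac{\mathbb E\|U^t\|^2}N\ge\frac25\,\eta^2\sum_k\frac{\rho_k^2\sigma_k^2}{\mu_k}.
$$

The three lower bounds add up to at least $\frac25\eta^2\Gamma_*$. One of the instances therefore attains $\frac2{15}\eta^2\Gamma_*\ge\frac18\eta^2\Gamma_*$. ∎

### H. Proof of Theorem 3

Let $F_i=f$ with $f'(x)=\frac L4(3x+|x|)$, and start at $0$. Let the noise variables be independent and uniform on $\{\pm\sigma\}$.

Let $\Lambda$ be the Laplacian of the path $1,\dots,N$. In the sorted order, the screen applies $I-\Lambda/4$. Put
$$
\nu=4\sin^2\frac\pi{2N},\qquad u_i=-\cos\frac{\pi(i-1/2)}N.
$$
Then $\Lambda u=\nu u$, the entries of $u$ increase, $|u_i|\le1$, and $u_N-u_1\ge\sqrt2$. Also $\nu\le\min\{2,\pi^2/N^2\}$ and $p=1-(1-\nu/4)^2\le\nu/2$. Hence $\eta L\le\nu/16$.

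Let $\ell(x)$ be the largest value of $\langle u,x'\rangle$ over all rearrangements $x'$ of $x$. It is attained at the increasing rearrangement $x^\uparrow$, and
$$
\nu\,\ell(x)=\sum_{i<N}(u_{i+1}-u_i)(x^\uparrow_{i+1}-x^\uparrow_i),\qquad0\le\ell(x)\le\sum_i|x_i|.\tag{16}
$$

**Step 1: The gradient step.** The map $x\mapsto x-\eta f'(x)$ is increasing, with slope at least $1-\eta L$. Let $z$ be the result of applying it to each entry of $\Theta^t$. By (16), $\ell(z)\ge(1-\nu/16)\,\ell(\Theta^t)$.

**Step 2: The noise.** Condition on $\mathcal F_t$, and label the clients so that $z$ is increasing. The intermediate models are $y=z+\eta\varepsilon$, where the $\varepsilon_i$ are independent and uniform on $\{\pm\sigma\}$.

Consider the disjoint pairs $(i,i+1)$ with $i$ of a given parity. Swap $y_i$ and $y_{i+1}$ when $(\varepsilon_i,\varepsilon_{i+1})=(\sigma,-\sigma)$, which has probability $1/4$. Such a swap changes $\langle u,y\rangle$ by
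$$
(u_{i+1}-u_i)\big(2\eta\sigma-(z_{i+1}-z_i)\big).
$$
Every rearrangement gives a lower bound on $\ell(y)$. Averaging over the two parities and using (16),
$$
\mathbb E[\ell(y)\mid\mathcal F_t]\ge\ell(z)+\tfrac18\big(2\eta\sigma(u_N-u_1)-\nu\ell(z)\big)\ge\big(1-\tfrac\nu8\big)\ell(z)+\tfrac{\sqrt2}4\eta\sigma.
$$

**Step 3: Mixing.** We have $\ell(\Theta^{t+1})\ge\langle u,(I-\Lambda/4)y^\uparrow\rangle=(1-\nu/4)\,\ell(y)$. Combining the three steps and using $\nu\le2$,
$$
\mathbb E\ell(\Theta^{t+1})\ge\big(1-\tfrac\nu2\big)\mathbb E\ell(\Theta^t)+\frac{\eta\sigma}6.
$$
Thus $\liminf_t\mathbb E\ell(\Theta^t)\ge\eta\sigma/(3\nu)\ge\eta\sigma N^2/30$. Put $a_t=\frac1N\sum_i\mathbb E|\theta_i^t|$. By (16), $\liminf_ta_t\ge\eta\sigma N/30$.

**Step 4: Bias of the average model.** The iterates are bounded, because
$$
\max_i|\theta_i^{t+1}|\le\big(1-\tfrac{\eta L}2\big)\max_i|\theta_i^t|+\eta\sigma.
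$$
Moreover,
$$
\mathbb E\bar\theta^{t+1}-\mathbb E\bar\theta^t=-\frac{\eta L}4\big(3\,\mathbb E\bar\theta^t+a_t\big).
$$
The time average of $3\,\mathbb E\bar\theta^t+a_t$ therefore tends to zero. It follows that
$$
\liminf_T\frac1T\sum_{t<T}\mathbb E|\bar\theta^t|\ge\frac{\eta\sigma N}{90}.
$$
The lower bound now follows from $|f'(x)|\ge L|x|/2$ and Jensen's inequality.

**Step 5: Predetermined orderings.** Every ordering has $\rho_k=\cos^2\frac{\pi k}{2N}$, so $\mu_k\ge1-\rho_k\ge k^2/N^2$. Hence $\frac{\sigma^2}N\sum_k\rho_k^2/\mu_k\le2\sigma^2N$. The upper bound follows from the last claim of Theorem 1, with $\mathcal H=0$. ∎
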